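# Which cuts can a bundle method forget? Oracle complexity with bounded memory in weakly convex optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider the redistributed proximal bundle method with constant stepsize, applied to a finite-valued weakly convex function on $\mathbb R^n$ that has a known modulus and is bounded below. Under the subdifferential error bound and separation of isocost surfaces, its serious steps are known to converge linearly. We ask how many oracle calls it needs to reach accuracy $\varepsilon$ when the bundle has bounded size. The answer depends on which cuts are deleted. For rules that keep the active cuts and the three newest ones, and delete any cut that stays inactive for a fixed number of iterations, we show that the bound $O(1/\varepsilon)$ is sharp. This holds for convex functions in every dimension $n\ge3$, however large the fixed number is. We then give a rule that reads only the multipliers of the subproblems, stores at most $(n+1)^2(n+2)+1$ cuts, and needs $O(\log^{n+1}(1/\varepsilon))$ oracle calls under the assumptions above. The constant depends on the problem and on $n$, and no piecewise smooth structure is required.

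**Key words:** weak convexity, bundle methods, null steps, bundle management, error bound, oracle complexity.

**AMS subject classifications:** 90C25, 90C30, 90C60, 65K05

## 1 Introduction

We study proximal bundle methods for the problem

$$\min\ f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is $\rho$-weakly convex, that is, $f+\frac\rho2\|\cdot\|^2$ is convex for a known $\rho\ge0$. At a point $y$, an oracle returns $f(y)$ and a subgradient $g(y)\in\partial f(y)$. With $S$ denoting the set of critical points, the regularity conditions of interest are:

$$\inf f>-\infty; \tag{2a}$$

$$\forall v\ \exists\,\bar\epsilon,\ell>0:\quad d(x,S)\le\ell\|g\|\ \text{ if } f(x)\le v,\ g\in\partial f(x),\ \|g\|\le\bar\epsilon; \tag{2b}$$

$$\exists\,\bar\epsilon>0:\quad f(x)=f(y)\ \text{ if } x,y\in S,\ \|x-y\|<\bar\epsilon. \tag{2c}$$

Atenas, Sagastizábal, Silva and Solodov [1] showed that the error bound (2b) and the separation property (2c) make the serious steps converge linearly. Their theorem asks only that the convex model be accurate from one side. That property survives the deletion of cuts, so the theorem cannot distinguish one way of managing the bundle from another. Any difference must lie in the null steps.

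This suggests a question. *If the bundle has bounded size and every oracle call is counted, how much of the linear rate remains? Is the answer decided by the number of cuts kept, or by their choice?*

We show that the choice is decisive. Let $N(\varepsilon)$ be the number of oracle calls needed to bring the objective within $\varepsilon$ of its limit.

- **Deleting by age.** Every rule that keeps the active cuts and the new cut has $N(\varepsilon)=O(1/\varepsilon)$ under (2). Suppose the rule also keeps the three newest cuts, and deletes those that have been inactive for $T$ consecutive iterations. For every $T\ge3$ and $n\ge3$, order $1/\varepsilon$ is attained on a family of polyhedral convex functions with a sharp minimum. On a single convex function with quadratic growth, it is attained along a sequence of tolerances, up to a factor that vanishes arbitrarily slowly (Theorem 3.3).
- **Deleting by weight.** A rule based on the multipliers, with at most $(n+1)^2(n+2)+1$ cuts, gives $N(\varepsilon)=O(\log^{n+1}(1/\varepsilon))$ under (2) (Theorem 4.4). The subproblem and the descent test are unchanged.

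Bounding the bundle by selection or aggregation is classical; see [7] and the survey [5]. Efficiency estimates that count null steps go back to [8]. For convex functions with quadratic growth, $O(\varepsilon^{-1}\log(1/\varepsilon))$ was obtained in [4] and $O(1/\varepsilon)$ in [3]. These estimates, like those of [9] and the weakly convex ones of [10], are independent of the dimension and do not improve when more cuts are stored. Lin and Zhang [11] recently obtained a linear rate in oracle calls for convex piecewise smooth functions with quadratic growth, when the bundle has at least as many cuts as there are pieces. Our positive result assumes no such structure, and its memory depends only on $n$. The extension of [1] to the Kurdyka–Łojasiewicz setting in [13] concerns serious steps.

Our lower bound resembles cycling in degenerate linear programming. The remedy, saving bases on several time scales, is in the spirit of Brent's cycle detection [2].

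Some limits of the results should be noted. The stepsize is constant and subproblems are solved exactly. The lower bound does not cover $n\le2$, nor the rule that drops every inactive cut at once. The constant in the upper bound grows very fast with $n$. For convex problems, localization methods need only $O(n\log(1/\varepsilon))$ calls [12], but they choose their query points differently; our subject is the effect of bundle management alone.

In § 2 we describe the method and collect its basic relations. Rules based on age are treated in § 3, and the new rule in § 4. Throughout, $\|\cdot\|$ is the Euclidean norm and $\partial f$ is the Clarke subdifferential.

## 2 The bundle method and its basic relations

Fix $t>0$ and $m\in(0,1)$. For a *center* $x$, the function $f_x:=f+\frac\rho2\|\cdot-x\|^2$ is convex. A query point $y_i$ gives the *cut*

$$h_i(\cdot):=f_x(y_i)+\langle g(y_i)+\rho(y_i-x),\,\cdot-y_i\rangle\le f_x(\cdot),$$

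which is recomputed when the center changes. Up to the constant $f(x)$, a maximum of such cuts is the redistributed model of [6] and [1, Proposition 5.2]. For $\rho=0$ it is the usual cutting-plane model.

The method starts with the center $x=y_0$ and the bundle $\mathbb B_1=\{0\}$. At iteration $j\ge1$ it forms $M_j:=\max_{i\in\mathbb B_j}h_i$ and solves

$$L_j:=\min_y\ M_j(y)+\frac1{2t}\|y-x\|^2. \tag{3}$$

Let $y_j$ be the solution. Let $\lambda^j$ be a vector of multipliers, that is, convex weights on the cuts that are maximal at $y_j$, with $\sum_i\lambda_i^j\nabla h_i=(x-y_j)/t$. By Carathéodory's theorem we take its support $\mathbb A_j$ to have at most $n+1$ elements. These cuts are called *active*.

The oracle is called at $y_j$. If

$$f(y_j)\le f(x)-m\big(f(x)-M_j(y_j)\big), \tag{4}$$

the step is *serious* and $y_j$ becomes the center. Otherwise it is *null*. In both cases a *rule* chooses the next bundle, subject to

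$$\mathbb A_j\cup\{j\}\subseteq\mathbb B_{j+1}\subseteq\mathbb B_j\cup\{j\}. \tag{5}$$

The iterations performed with one center form a *cycle*. Within a cycle we write

$$w_j:=f(x)-L_j,\qquad \delta_j:=f_x(y_j)-M_j(y_j),\qquad s_i(j):=M_j(y_j)-h_i(y_j).$$

We also set $W(x):=f(x)-\min\{f_x+\frac1{2t}\|\cdot-x\|^2\}$. This quantity is nonnegative and vanishes exactly on $S$.

The next estimates are of a familiar kind; compare [3, 4, 8] for (iii), and [11] for (iv).

**Lemma 2.1** (Relations within a cycle)**.** *Let $j,k$ be iterations of a cycle with center $x$. Let $G>0$ bound the subgradients of $f_x$ on the closed ball of radius $t\|g(x)\|$ about $x$.*

*(i) $\sum_i\lambda_i^ks_i(j)\le L_j-L_k$. Moreover, $s_i(j)\ge-\delta_j$ for every cut $i$, with equality for $i=j$, and $s_i(j)\ge0$ for $i\in\mathbb B_j$.*

*(ii) The values $L_j$ are nondecreasing, $W(x)\le w_j\le tG^2/2$, $\ \|y_j-x\|^2\le2tw_j$, and $\delta_j\le2tG^2$.*

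*(iii) If $j$ is null, then $\delta_j>(1-m)w_j$, $\ L_{j+1}-L_j\ge\delta_j^2/(8tG^2)$, and $j\in\mathbb A_{j+1}$.*

*(iv) If $j$ is serious, then $f(x)-f(y_j)\ge mw_j$ and $w_{j+1}\le C_0w_j$, where $C_0:=2+\rho t+(1+\rho t)^2$.*

*Proof.* The aggregate cut $\bar h_k:=\sum_i\lambda_i^kh_i$ satisfies

$$\bar h_k(y)+\frac1{2t}\|y-x\|^2=L_k+\frac1{2t}\|y-y_k\|^2\quad\text{for all }y. \tag{6}$$

Taking $y=y_j$ gives the first claim in (i). The others follow from the definitions.

By (i) and $\mathbb A_j\subseteq\mathbb B_{j+1}$, the values $L_j$ are nondecreasing. The first bundle of the cycle contains the cut at $x$, so $w_j\le t\|g(x)\|^2/2$. Also $w_j\ge W(x)$, because $M_j\le f_x$. Taking $y=x$ in (6) gives $\|y_j-x\|^2\le2tw_j$. Hence $y_j$ lies in the stated ball, and

$$w_j\le f(x)-M_j(y_j)\le2w_j. \tag{7}$$

Therefore $\delta_j\le G\|y_j-x\|+2w_j\le2tG^2$, which completes (ii).

The first claims in (iii) and (iv) follow from (4) and (7). Let $j$ be null and put $d:=\|y_{j+1}-y_j\|$. For $\tau\in[0,1]$ we have $M_{j+1}\ge\bar h_j+\tau(h_j-\bar h_j)$, so (6) yields

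$$L_{j+1}-L_j\ge\tau(\delta_j-2Gd)+\frac{d^2}{2t}\ge\tau\delta_j-2t\tau^2G^2 .$$

The choice $\tau=\delta_j/(4tG^2)$ gives the stated increase. If $j\notin\mathbb A_{j+1}$, then $\mathbb A_{j+1}\subseteq\mathbb B_j$, and (i) would give $L_{j+1}\le L_j$, a contradiction.

Finally, let $j$ be serious. For the new center, the aggregate cut becomes

$$M_j(y_j)-\tfrac\rho2\|y_j-x\|^2+(\rho+1/t)\langle x-y_j,\,\cdot-y_j\rangle ,$$

and it minorizes $M_{j+1}$. Consequently

$$w_{j+1}\le f(y_j)-M_j(y_j)+\frac{\rho t+(1+\rho t)^2}{2t}\|y_j-x\|^2\le C_0w_j.\qquad\square$$

Let $x_0,x_1,\dots$ be the successive centers, let $f^*:=\inf_kf(x_k)$, and put $v_k:=f(x_k)-f^*$. Then $N(\varepsilon)$ is the number of oracle calls made until a center with $v_k\le\varepsilon$ is found. The following lemma is the linear convergence result of [1] in the form needed here. We include the short argument.

**Lemma 2.2** (Serious steps)**.** *Suppose (2) holds and there are infinitely many serious steps. Then $f^*$ is a critical value, the centers converge, and for some $c\in(0,1)$ and all large $k$,*

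$$W(x_k)\ge cv_k,\qquad v_{k+1}\le(1-mc)v_k .$$

*Proof.* By (2a) and Lemma 2.1, $W(x_k)\to0$ and $x_{k+1}-x_k\to0$. Put $b:=\rho+1/t$, and let $\hat x_k$ minimize $f+\frac b2\|\cdot-x_k\|^2$. Then $f(\hat x_k)\le f(x_k)$, $\ b(x_k-\hat x_k)\in\partial f(\hat x_k)$, and strong convexity gives $\|x_k-\hat x_k\|^2\le2tW(x_k)$.

By (2b), for large $k$ there is $\bar x_k\in S$ with $\|\hat x_k-\bar x_k\|\le\ell b\|x_k-\hat x_k\|$. Thus $\bar x_{k+1}-\bar x_k\to0$, and by (2c) the values $f(\bar x_k)$ are eventually constant. Weak convexity gives

$$-\tfrac\rho2\|x_k-\bar x_k\|^2\le f(x_k)-f(\bar x_k)\le W(x_k)+\big(\tfrac b2+\ell b^2+\tfrac\rho2\ell^2b^2\big)\|x_k-\hat x_k\|^2 .$$

So the constant value is $f^*$, and $W(x_k)\ge cv_k$. The rate follows from Lemma 2.1(iv). The centers converge because $\|x_{k+1}-x_k\|^2\le2tv_k/m$. □

**Proposition 2.3** (A bound valid for all rules; cf. [3])**.** *A cycle with $W(x)>0$ has at most $8tG^2/((1-m)^2W(x))$ null steps. Under (2), $N(\varepsilon)=O(1/\varepsilon)$.*

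*Proof.* By Lemma 2.1(iii), each null step increases $1/w_j$ by at least $(1-m)^2/(8tG^2)$. Since $w_j\ge W(x)$, the first claim follows.

If there are finitely many serious steps, the last center is therefore critical, and $N(\varepsilon)$ is bounded. Otherwise, by Lemma 2.2, one $G$ serves all cycles, and $\sum_{k:\,v_k>\varepsilon}1/v_k=O(1/\varepsilon)$. □

## 3 Deleting cuts by age

In this section $\rho=0$ and $n\ge3$.

**Definition 3.1** (Rules with patience $T$)**.** *Let $T\ge3$. A rule satisfying (5) has patience $T$ if it always keeps the three newest cuts, and if any cut that was inactive in $T$ consecutive subproblems is absent from the next bundle.*

One example deletes a cut exactly when it has been inactive $T$ times in a row.

Another has a capacity $B\ge n+4$ and, when the bundle is full, replaces the oldest inactive cut by the new one. A full bundle has at least three inactive cuts, so its two newest cuts survive. A cut cannot survive $B$ consecutive inactive iterations, since the $B$ cuts generated meanwhile would all survive too. This rule therefore has patience $B$.

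In our example, a pair of opposite cuts confines the trial points to a plane. We steer the trial points within that plane until the oracle has revealed a second pair, slightly higher than the first. The second pair takes over, the first is forgotten, and the process repeats with the two planes exchanged.

### 3.1 A planar pattern

In a plane with coordinates $\pi=(v,\tau)$, consider the following points and affine functions.

| $i$ | $\pi_i$ | $c_i(\pi)$ |
|---|---|---|
| $1,\dots,T$ | $(0,\ i-1)$ | $i-\tau$ |
| $T+1$ | $(0,\ T)$ | $\langle\pi_{T+2},\pi_{T+2}-\pi\rangle$ |
| $T+2$ | $(1,\ T+1)$ | $v$ |
| $T+3$ | $(0,\ T+1+\frac1{T+1})$ | $\langle\pi_{T+4},\pi_{T+4}-\pi\rangle$ |
| $T+4$ | $(-1,\ T+3)$ | $-v$ |

Put $Z:=T+5$. Direct substitution verifies two facts.

**(P1)** We have $c_i(\pi_i)>0$, and $\pi_i$ is the projection of the origin onto $\{c_j\le0,\ j<i\}$. For $i\ge2$ the only tight constraint is $c_{i-1}$, except at $\pi_{T+3}$, where both $c_{T+1}$ and $c_{T+2}$ are tight. Tight constraints have independent gradients and positive multipliers.

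**(P2)** For $i\notin\{T+2,T+4\}$, we have $c_i\le-1$ wherever $|v|\le2$ and $\tau\ge Z$.

Set $a_{T+4}:=1$, and choose $a_{T+3},\dots,a_1>0$, in this order, so large that

$$a_ic_i(\pi_i)>2,\qquad a_ic_i(\pi_i)>a_jc_j(\pi_i)\ \text{ for } j>i .$$

Then, for every $i$, the function $a_ic_i$ is strictly the largest of these weighted functions at $\pi_i$, with value at least $1$. Also $a_{T+2}>a_{T+3}$, because $c_{T+3}(\pi_{T+2})>1$.

### 3.2 A slow cycle

All affine functions in the next lemma depend only on $(\xi_1,\xi_2,\xi_3)$. The remaining coordinates of the points named are zero and are omitted. Let $\xi^0:=(-1-m,0,0)$ and $Q:=\{\|\xi\|_\infty\le Z\}$.

**Lemma 3.2** (A slow cycle)**.** *There are $K\ge1$, $D\ge3$ and $0<\eta\le\min\{1/D,1/Z^2\}$, depending only on $T$ and $m$, with the following property. For each $\omega\in(0,\eta/5]$ there is a maximum $\psi$ of finitely many $K$-Lipschitz affine pieces, with an oracle that returns a maximal piece, such that:*

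*(i) $1\le\psi(\xi^0)<3$, and the piece $h^-$ returned at $\xi^0$ has gradient $(-1,0,\omega Z)+\omega\xi^0$. One piece $h^+$ is returned at all points $(\xi_1,0,\xi_3)$ with $\xi_1\ge D$ and $|\xi_3|\le Z$, and $\psi\ge\xi_1$ there.*

*(ii) Run the method with $t=1/\omega$, center $\xi^0$, and any rule with patience $T$. Suppose the bundle consists of $h^\pm$ and, possibly, other affine functions that are at most $-1$ on $Q$. Then the method makes at least $\eta/\omega$ null steps, all at points of $Q$ where $\psi\ge3/4$, after which the trial point is $0$.*

*(iii) $0<\psi(0)\le1/4$. Exactly two pieces are maximal at $0$. They depend only on $\xi_1$, have slopes of opposite signs, and are active in the subproblem that produces $0$.*

*Proof.* Let $P$ be the largest odd integer with $P\omega\le\eta$, and let $J:=2Z^2/m$. Constants in $O(\cdot)$ depend only on $T$ and $m$, and $\eta$ is taken small enough for the strict inequalities below to persist.

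*Step 1: the pieces.* For $0\le k\le P$, let $u_k(\xi):=\xi_1$ if $k$ is odd, and $u_k(\xi):=\xi_2$ if $k$ is even. Put

$$\tau_k(\xi):=Z-(-1)^k\xi_3,\qquad z_k:=(0,0,(-1)^kZ)\ \ (k<P),\qquad z_P:=0,$$

$$e_k(\xi):=\omega\big(Jk-\langle z_k,\xi\rangle\big).$$

The coefficients of $e_k$ are $O(\eta)$. On the slab $|\xi_3|\le Z$,

$$e_{k+1}>e_k,\qquad \omega(2J-Z^2)\le e_{k+2}-e_k\le\omega(2J+Z^2). \tag{8}$$

For $k<P$, the plane $\Pi_k:=\{u_k=0\}\subset\mathbb R^3$ has orthonormal coordinates $(v,\tau)=(u_{k+1},\tau_k)$, with origin $z_k$. Define *walls* and *floors*, respectively, by

$$q_{k,i}:=a_ic_i(u_{k+1},\tau_k)\quad(i\ne T+2,\,T+4),\qquad \varphi_k^\pm:=\pm\sigma_k^\pm u_k+e_k\quad(1\le k\le P).$$

The walls depend only on the parity of $k$.

To specify the slopes $\sigma_k^\pm$, for $0\le k<P$ let $y_{k+1}^+$ and $y_{k+1}^-$ be the projections of $z_k$ onto the half-planes $\{q_{k,T+1}\le e_k\}$ and $\{q_{k,T+3}\le e_k\}$ of $\Pi_k$. Their coordinates are $\pi_{T+2}+O(\eta)$ and $\pi_{T+4}+O(\eta)$. Set $\sigma_1^+=\sigma_2^+=a_{T+2}$ and $\sigma_1^-=\sigma_2^-=1$, and determine the other slopes from

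$$\varphi_{k+2}^\pm(y_k^\pm)=\varphi_k^\pm(y_k^\pm). \tag{9}$$

By (8), $\sigma_k^\pm-\sigma_{k+2}^\pm$ is positive and $O(\omega)$. Hence $\sigma_k^+=a_{T+2}+O(\eta)$ and $\sigma_k^-=1+O(\eta)$ for all $k$.

Let $\psi$ be $\omega\langle\xi^0,\cdot\rangle$ plus the maximum of all walls and floors. Among tied floors, the oracle returns one of smallest index. We omit the common linear term when naming cuts. Its effect on (3) is to replace the proximal term by $\frac\omega2\|\xi\|^2$, up to a constant.

*Step 2: comparison of floors.* Fix a sign and a parity. The corresponding points $y_k^\pm$ are projections of one point onto parallel half-planes that grow with $k$. They therefore lie on a ray and approach its apex as $k$ increases.

On this ray, $\varphi_{k+2}^\pm-\varphi_k^\pm$ is affine, positive at the apex by (8), and zero at $y_k^\pm$ by (9). It follows that, among floors of this sign and parity, $\varphi_k^\pm$ is the maximal one of smallest index at $y_k^\pm$.

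Moreover, (8) and (9) give $\varphi_{k+2}^\pm\le\varphi_k^\pm$ wherever $\pm u_k\ge1+m$ and $|\xi_3|\le Z$. Indeed, $|u_k(y_k^\pm)|=1+O(\eta)$, and

$$\frac{2J+Z^2}{2J-Z^2}=\frac{4+m}{4-m}<1+m .$$

Together with (P2), this shows that the oracle returns $\varphi_1^-$ at $\xi^0$, with $\psi(\xi^0)=1+m+O(\eta)$. Since $a_{T+2}>\max\{2,a_{T+3}\}$, it returns $\varphi_1^+$ at the other points in (i), with $\psi\ge\xi_1$, if $D$ is large. This proves (i), with $h^\pm=\varphi_1^\pm$.

*Step 3: the intended run.* For $1\le k<P$, define the cuts of *phase* $k$ to be $q_{k,1},\dots,q_{k,T+4}$, where $q_{k,T+2}:=\varphi_{k+1}^+$ and $q_{k,T+4}:=\varphi_{k+1}^-$. Let $y_{k,i}$ be the projection of $z_k$ onto

$$\{\xi\in\Pi_k:\ q_{k,j}(\xi)\le e_k(\xi),\ j<i\}.$$

In the coordinates of $\Pi_k$, the coefficients of $q_{k,j}-e_k$ are within $O(\eta)$ of those of $a_jc_j$. By the nondegeneracy in (P1), $y_{k,i}$ has coordinates $\pi_i+O(\eta)$, with the same tight constraints and with positive bounded multipliers $\mu_j$. In particular, $y_{k,T+2}=y_{k+1}^+$ and $y_{k,T+4}=y_{k+1}^-$. All these points lie in $Q$, and for $i\le T+1$ they lie exactly on the $\xi_3$-axis.

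At $y_{k,i}$, walls of the other parity are negative and bounded away from zero by (P2), while floors of the same parity as $k$ are $O(\eta)$. By the choice of the $a_i$ and Step 2, the oracle returns $q_{k,i}$ there, and $\psi(y_{k,i})\ge1-O(\eta)$.

*Step 4: the method follows this run.* Suppose a bundle contains $\varphi_k^\pm$ and the tight cuts $q_{k,j}$, $j<i$, and that its other cuts are strictly below $e_k$ at $y:=y_{k,i}$. The optimality condition for (3) at $y$ reads

$$\omega(y-z_k)+\sum_j\lambda_j\nabla(q_{k,j}-e_k)+(\lambda^+\sigma_k^+-\lambda^-\sigma_k^-)\nabla u_k=0,\qquad \lambda^++\lambda^-+\sum_j\lambda_j=1 .$$

Its unique solution has $\lambda_j=\omega\mu_j$ and $\lambda^+\sigma_k^+=\lambda^-\sigma_k^->0$. So $y$ is the trial point, and the active cuts are exactly $\varphi_k^\pm$ and the tight $q_{k,j}$. The model value is $O(\eta)$. The right-hand side of (4) is thus $1-m^2+O(\eta)$, and the step is null.

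We now argue by induction on $k$. At the start of phase $k$, the bundle contains $\varphi_k^\pm$. Its other cuts, which we call *old*, are among $\varphi_{k-1}^\pm$ and the walls of phase $k-1$. For $k=1$, they are the additional functions in (ii).

By (8) and (P2), old cuts are strictly below $e_k$ at the axis points $y_{k,1},\dots,y_{k,T}$. These are therefore the first $T$ trial points, and afterwards every old cut has been deleted. At each step of the phase, the cuts required above are either new or were just active, so (5) keeps them. Hence the method visits all of $y_{k,1},\dots,y_{k,T+4}$. At the end, $\varphi_{k+1}^\pm$ are both among the three newest cuts, which completes the induction.

This gives $(P-1)(T+4)\ge\eta/\omega$ null steps. At the origin, $\varphi_P^\pm$ strictly exceed all other pieces and have the value $JP\omega=O(\eta)$. The same optimality condition shows that the next trial point is $z_P=0$, with both floors active. Since $P$ is odd, they depend only on $\xi_1$, as does the common linear term. This proves (ii) and (iii). □

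### 3.3 Lower bounds

**Theorem 3.3** (Sharpness of the bound $O(1/\varepsilon)$)**.** *Fix $n\ge3$, $T\ge3$, $m\in(0,1)$ and $t>0$, and let $\rho=0$. The following statements hold for all rules with patience $T$.*

*(i) There is $c=c(n,T,m)>0$ such that, for all $G>0$ and $0<\varepsilon\le ctG^2$, some $G$-Lipschitz polyhedral convex function, oracle and starting point satisfy*

$$f(x)\ge f(x^*)+cG\|x-x^*\|\ \text{ for all }x,\qquad N(\varepsilon)\ge c\,tG^2/\varepsilon,$$

*where $x^*$ is the minimizer.*

*(ii) Let $\chi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There are a convex $f:\mathbb R^n\to\mathbb R$ with a unique minimizer and quadratic growth, an oracle and a starting point, such that (2) holds and $N(\varepsilon_p)\ge\chi(\varepsilon_p)/\varepsilon_p$ for a sequence $\varepsilon_p\downarrow0$.*

*Proof.* For $\gamma>0$, a point $o$ and a constant $b$, consider

$$\Psi(x):=b+\gamma r\,\psi\Big(\xi^0+\frac{x-o}{r}\Big),\qquad r:=t\gamma\omega. \tag{10}$$

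This change of variables maps the method for $\Psi$, with stepsize $t$ and center $o$, to the method for $\psi$, with stepsize $1/\omega$ and center $\xi^0$.

(i) Start the latter method at $\xi^0$. Its first trial point is $(1/\omega,0,-Z)$. By Lemma 3.2(i), this step is null and returns $h^+$, so Lemma 3.2(ii) applies.

Replace $\psi$ by $\max\{\psi,\ \frac14+\frac1{4Z}\|\cdot\|_\infty\}$. This changes none of the oracle answers before the trial point $0$. It makes $0$ a sharp minimizer, with value $1/4$. Take $\gamma=G/K$ and $\omega=2\varepsilon/(t\gamma^2)$ in (10). The initial gap exceeds $\gamma r/2=\varepsilon$, and at least $\eta t\gamma^2/(2\varepsilon)$ null steps follow. A sharp minimum implies (2), so $f^*=\min f$, and (i) is proved.

(ii) We prescribe the oracle answers in stages. After a stage, let $F$ be the maximum of all cuts returned so far, and let $o$ be the next trial point, not yet answered. We maintain three properties, with a fixed $\mu>0$:

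(a) each returned cut is $K$-Lipschitz and equals $F$ at its own query point;

(b) near $o$, $F$ is the maximum of two currently active cuts that depend only on the first coordinate and have slopes of opposite signs;

(c) $F(y)>F(o)+\mu\|y-o\|^2$ at every answered point $y$.

The first stage is the run on (10), with $\gamma=1$ and $\omega$ small, until the trial point corresponds to $\xi=0$. Lemma 3.2 gives (a)–(c) for a small enough $\mu$.

For each later stage, use (c) to choose $\gamma\in(0,1]$ with $\gamma K\|y-o\|<F(y)-F(o)$ at all answered points. Answer the coming queries according to (10), with

$$b:=F(o)+Rr,\qquad R:=\max\{1+K\operatorname{diam}Q,\ (K+2)(D+2)\},$$

and with $\omega$ sufficiently small. Since $\Psi(o)=F(o)+O(\omega)$, properties (b) and (c) show that the step to $o$ is serious. In the variables of $\psi$, all earlier cuts are at most $-1$ on $Q$, by the choice of $R$.

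We next identify the first trial point $o+d$ of the new cycle. The bundle contains the new cut at $o$, whose gradient is $\gamma(-\sigma,0,\omega Z)$ with $\sigma\in[1,2]$. By (b) and (5), it also contains an earlier cut with gradient $(a,0,0)$, where $0<a\le K$. The subproblem with these two cuts has the solution

$$d=-t\lambda\gamma(-\sigma,0,\omega Z)-t(1-\lambda)(a,0,0)\quad\text{for some }\lambda\in[0,1].$$

For small $\omega$, neither $\lambda=0$ nor $\lambda=1$ is possible, since the cut with zero weight would be the larger one at $o+d$. So the two cuts agree there. This gives

$$d_2=0,\qquad |d_3|\le rZ,\qquad rR\le(a+\gamma\sigma)d_1\le r(R+3).$$

Thus $d=O(\omega)$, and by (b) no earlier cut is larger at $o+d$. Hence $o+d$ solves the full subproblem. As $d_1\ge(D+2)r$, the step is null and returns $h^+$. Lemma 3.2(ii) now gives at least $\eta/\omega$ null steps, followed by the trial point $o':=o-r\xi^0$.

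We check (a)–(c) for small $\omega$. Earlier cuts are below $\Psi$ at all the new query points. At an earlier query point $y$,

$$\Psi(y)\le F(o)+O(\omega)+\gamma K\|y-o\|<F(y).$$

So (a) persists. The new query points are within $O(\omega)$ of $o$, and so differ from the earlier ones. Property (b) at $o'$ follows from Lemma 3.2(iii). Property (c) persists at earlier points by continuity. At the new points, the value exceeds $\Psi(o')$ by at least $\gamma r/2$, whereas the squared distance to $o'$ is $O(\omega^2)$.

Let $o_p$ be the pending point after stage $p$, and let $F_p$ be the value of $F$ there. Put $\varepsilon_p:=t\gamma_p^2\omega_p/4$. Choosing each $\omega_p$ small enough, we arrange that

$$\|o_{p+1}-o_p\|\le2^{-p},\quad 0<F_{p+1}-F_p\le\frac{\varepsilon_p}2,\quad \varepsilon_{p+1}\le\frac{\varepsilon_p}3,\quad \chi(\varepsilon_p)\le\frac{\eta t\gamma_p^2}4 .$$

Then $o_p\to x^*$ and $F_p\to F^*$, with $F^*<F_p+\varepsilon_p$ for all $p$. Define $f$ as the supremum of all returned cuts and of $F^*+\mu\|\cdot-x^*\|^2$.

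This function is finite and convex. By (a) and the limit of (c), every prescribed answer is a value and a subgradient of $f$. Each cut is at most $F_p$ at $o_p$ for large $p$, so $f(x^*)=F^*$. Thus $f$ has quadratic growth about its unique minimizer. By convexity, $\mu\|x-x^*\|\le\|g\|$ for $g\in\partial f(x)$, and (2) holds.

During stage $p$, the value at the center is at least $F_p+2\varepsilon_p>F^*+\varepsilon_p$. Hence $N(\varepsilon_p)\ge\eta/\omega_p\ge\chi(\varepsilon_p)/\varepsilon_p$. □

## 4 Deleting cuts by weight

We return to general $n\ge1$ and $\rho\ge0$. In the slow cycle, the weight of the multipliers passes from one group of cuts to another while $L_j$ hardly moves. The following rule saves the active set whenever such a transfer occurs. It also watches for transfers among recent cuts whose total weight is tiny.

### 4.1 The checkpoint rule

Write $\Lambda_j(p):=\sum_{i\ge p}\lambda_i^j$ for the weight, at iteration $j$, of the cuts with index at least $p$.

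**Definition 4.1** (Checkpoint rule)**.** *The rule maintains markers $0=p_0\le p_1\le\dots\le p_{n+1}$ and $n+1$ queues. At the start of a cycle, whose first iteration is $j_0$, the queues are emptied and $p_1=\dots=p_{n+1}=j_0$. At each null iteration $j>j_0$ of the cycle:*

1. *Find the smallest $\nu\in\{1,\dots,n+1\}$ with $\Lambda_j(p_\nu)>\frac12\Lambda_j(p_{\nu-1})$. This is the level of $j$.*
2. *Set $p_\nu,\dots,p_{n+1}$ equal to $j$.*
3. *Append $\mathbb A_j$ to queue $\nu$, which retains only its last $n+2$ entries.*

*After every iteration $j$, the bundle $\mathbb B_{j+1}$ consists of $\mathbb A_j$, the new cut $j$, and the cuts in the queues.*

The level exists. Indeed, in step 1 all markers are at most $j-1$, so $\Lambda_j(p_{n+1})>0$ by Lemma 2.1(iii). If no $\nu$ qualified, we would have $\Lambda_j(p_0)>\dots>\Lambda_j(p_{n+1})>0$, which requires $n+2$ active cuts.

When $\mathbb B_{j+1}$ is formed, either $\mathbb A_j$ is in a queue or all queues are empty. Thus

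$$|\mathbb B_{j+1}|\le(n+1)^2(n+2)+1 .$$

### 4.2 Counting null steps

A *$\nu$-run* is a maximal interval of null iterations $j>j_0$ of one cycle, all of level at least $\nu$. The next lemma shows that repeated transfers of weight force progress.

**Lemma 4.2** (Transfers force progress)**.** *There is $\theta\in(0,1)$, depending only on $n$, with the following property. Let a $\nu$-run start at iteration $k_0+1$, and split its iterations of level $\nu$ into consecutive groups of $n+3$. For each complete group $r$ there are a number $\Gamma_r>0$ and null iterations $k(r),j(r)$ of the run, ordered as $k(1)<j(1)<k(2)<j(2)<\cdots$, such that*

$$L_{j(r)}-L_{k(r)}\ge\theta\,\Gamma_r\,\delta_{j(r)}, \tag{11}$$

$$L_{k(r)}-L_j\le\Gamma_r\,\delta_j\quad\text{for }k_0\le j\le k(r). \tag{12}$$

*If $\nu=1$, then $\Gamma_r=1$.*

*Proof.* During the run the marker $p:=p_{\nu-1}$ is constant. It equals $0$ if $\nu=1$, and $k_0$ otherwise. Let $k_1<k_2<\cdots$ be the iterations of level $\nu$, and put $\Lambda^a:=\Lambda_{k_a}(p)>0$.

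When the level of $k_a$ is computed, $p_\nu=k_{a-1}$. Hence there is a cut $i_a$ with

$$k_{a-1}\le i_a<k_a,\qquad \lambda^{k_a}_{i_a}>\frac{\Lambda^a}{2n+2}. \tag{13}$$

Let $k_0\le j\le k_a$. Deleted cuts never return, so every $i\in\mathbb A_{k_a}$ with $i<p$ belongs to $\mathbb B_j$ and has $s_i(j)\ge0$. Lemma 2.1(i) therefore gives

$$(L_{k_a}-L_j)+\sum_{i\ge p}\lambda_i^{k_a}\big(s_i(j)+\delta_j\big)\le\Lambda^a\delta_j .$$

All terms on the left are nonnegative. Using (13), we obtain

$$L_{k_a}-L_j\le\Lambda^a\delta_j,\qquad -1\le s_{i_a}(j)/\delta_j\le2n+1. \tag{14}$$

Next let $a<b$ belong to one group. Then $k_a\le i_b<k_b$ and $b-a\le n+2$, so the queue ensures $\mathbb A_{k_a}\subseteq\mathbb B_{i_b}$. By Lemma 2.1(i),

$$0\le\lambda_{i_a}^{k_a}\,s_{i_a}(i_b)\le L_{i_b}-L_{k_a}. \tag{15}$$

Consider the square matrix $X_{ab}:=s_{i_a}(i_b)/\delta_{i_b}$ of order $n+3$, indexed by the group. Each $s_i(j)$ is a linear function of $(M_j(y_j),y_j,1)\in\mathbb R^{n+2}$, with coefficients depending only on $i$. Hence $X$ is singular.

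The diagonal entries of $X$ are $-1$. Those below the diagonal have absolute value at most $2n+1$, by (14). Those above it are nonnegative, by (15). Put

$$\theta_0:=\frac1{(n+3)!\,(2n+1)^{n+2}} .$$

Every permutation other than the identity uses an entry above the diagonal. If all such entries were at most $\theta_0$, these permutations would contribute less than $1$ in absolute value to $\det X$, and $X$ would be nonsingular.

Therefore $X_{ab}>\theta_0$ for some $a<b$. Take $k(r):=k_a$, $\ j(r):=i_b$, $\ \Gamma_r:=\Lambda^a$, and $\theta:=\theta_0/(2n+2)$. Then (11) follows from (13) and (15), and it implies $k(r)<j(r)$. Also $j(r)<k_b<k(r+1)$. Relation (12) is contained in (14). □

For $\nu\ge2$ the weight $\Gamma_r$ may be tiny, and the errors $\delta_j$ need not be monotone. However, (12) bounds $\Gamma_r$ from below in terms of past progress, and this suffices.

**Proposition 4.3** (Null steps in one cycle)**.** *Under the checkpoint rule, consider a cycle with $W(x)>0$, and let $G$ be as in Lemma 2.1. Let $w'$ and $w''$ be the first and last values of $w_j$ in the cycle, and put*

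$$\kappa:=\frac{2tG^2}{(1-m)W(x)}\ge4 .$$

*The number of null steps in the cycle is at most*

$$\frac{C_n}{1-m}\Big(1+\log\frac{w'}{w''}\Big)(\log\kappa)^n, \tag{16}$$

*where $C_n$ depends only on $n$.*

*Proof.* The cycle is finite by Proposition 2.3. Below, $C$ denotes constants that depend only on $n$.

For $\nu=1$, relation (11) and Lemma 2.1(iii) give $w_{k(r)}\ge(1+\theta(1-m))w_{j(r)}$. As $w_j$ is nonincreasing, the number $N_1$ of iterations of level $1$ satisfies

$$N_1+1\le\frac C{1-m}\Big(1+\log\frac{w'}{w''}\Big).$$

Now take a $\nu$-run with $\nu\ge2$ and $R$ complete groups. Put $\alpha_r:=L_{j(r)}-L_{k(r)}$ and $\beta_r:=\delta_{j(r)}$. By Lemma 2.1,

$$\frac{tG^2}{2\kappa^2}\le\alpha_r\le\frac{tG^2}2,\qquad \frac{2tG^2}{\kappa}\le\beta_r\le2tG^2. \tag{17}$$

Let $H:=\lceil2/\theta\rceil$ and $r\ge H+2$. Monotonicity of $L_j$, and (12) with $j=j(r-H-1)$, give

$$\alpha_{r-H}+\dots+\alpha_{r-1}\le\Gamma_r\,\beta_{r-H-1}.$$

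Combining this with (11) and the arithmetic–geometric mean inequality, we get

$$\alpha_r\ge2\,\frac{\beta_r}{\beta_{r-H-1}}\,(\alpha_{r-H}\cdots\alpha_{r-1})^{1/H}.$$

If $R\ge H+2$, taking logarithms and summing over $r=H+2,\dots,R$ yields

$$(R-H-1)\log2\le\frac1H\sum_{s=1}^H\sum_r\log\frac{\alpha_r}{\alpha_{r-s}}+\sum_r\log\frac{\beta_{r-H-1}}{\beta_r}.$$

A sum with shift $s$ telescopes to $s$ logarithms of ratios. By (17), the right-hand side is at most $(3H+1)\log\kappa$. So each $\nu$-run with $\nu\ge2$ has at most $N_2:=C\log\kappa$ iterations of level $\nu$.

These iterations split the run into at most $N_2+1$ runs of the next level, and no level exceeds $n+1$. By downward induction, a $2$-run has at most $(N_2+1)^n-1$ iterations. Including $j_0$, the cycle has at most $(N_1+1)(N_2+1)^n$ null steps, which gives (16). □

### 4.3 Oracle complexity

Proposition 4.3 uses only weak convexity. Under (2), the terms $\log(w'/w'')$ can be summed over the cycles.

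**Theorem 4.4** (Polylogarithmic complexity with bounded memory)**.** *Let $f:\mathbb R^n\to\mathbb R$ be $\rho$-weakly convex and satisfy (2). Run the method of § 2 with the checkpoint rule, any constant $t>0$ and any $m\in(0,1)$. Then the bundle never has more than $(n+1)^2(n+2)+1$ cuts, $f^*$ is a critical value, and*

$$N(\varepsilon)=O\big(\log^{n+1}(1/\varepsilon)\big)\quad\text{as }\varepsilon\downarrow0,$$

*with a constant that depends on the problem and the run, but not on $\varepsilon$.*

*Proof.* The bound on the bundle was shown in § 4.1. If there are finitely many serious steps, the last center is critical by Proposition 2.3, and $N(\varepsilon)$ is bounded.

Otherwise, let the conclusions of Lemma 2.2 hold for $k\ge\bar k$. The earlier cycles contribute a fixed number of calls. The indices $k\ge\bar k$ with $v_k>\varepsilon$, if any, form an interval $[\bar k,k_\varepsilon]$ with $k_\varepsilon=O(\log(1/\varepsilon))$. For these cycles $W(x_k)>c\varepsilon$, and one $G$ serves them all. Hence $\log\kappa=O(\log(1/\varepsilon))$ in (16).

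Let $w_k'$ and $w_k''$ be the first and last values of $w_j$ in cycle $k$. Lemma 2.1(iv) gives $w'_{k+1}\le C_0w''_k$, and $w''_{k_\varepsilon}>c\varepsilon$. Therefore

$$\sum_{k=\bar k}^{k_\varepsilon}\Big(1+\log\frac{w_k'}{w_k''}\Big)\le(k_\varepsilon+1)(1+\log C_0)+\log\frac{w'_{\bar k}}{c\varepsilon}=O\big(\log(1/\varepsilon)\big).$$

Summing (16) over these cycles, and adding one call for each serious step, completes the proof. □

In $\mathbb R^3$, for example, the checkpoint rule stores at most $81$ cuts and needs $O(\log^4(1/\varepsilon))$ calls on every convex function satisfying (2). For any capacity $B\ge7$, the rule that replaces the oldest inactive cut fails, on one such function, to achieve $O(\varepsilon^{-s})$ for any $s<1$. This is Theorem 3.3(ii) with $\chi(\varepsilon)=1/\log(1/\varepsilon)$. Under both rules, the serious steps converge linearly.
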